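\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\pval}{\operatorname{pval}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
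\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The complexity of selective inference after\\ convex clustering with $\ell_q$ penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact conditional $p$-value after clustering requires the set of points, on a line in
data space, at which the observed clustering is returned. Bachoc, Maugis-Rabusseau and
Neuvial obtained conditional tests after convex clustering with $\ell_1$ penalization, and
asked whether the clustering event is tractable for other $\ell_q$ penalties. We determine,
for every $q\in[1,\infty]$, whether its sections by lines have polynomial complexity. The
weights are uniform and the tuning parameter is fixed. For $1<q<\infty$, we prove that $n$
observations moving along any line produce at most $C_qn^5$ distinct clusters, where $C_q$
does not depend on the number of variables. For Gaussian data with known covariance, this
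gives a test that conditions on no other feature of the solution than the clustering. Its
truncation set is obtained from the exact solutions of $O_q(n^5)$ convex programs. We then
show that these results cannot be extended to $q=\infty$. With three variables and identity
covariance, the truncation set for a difference between two cluster means has exponentially
many intervals on an open set of datasets, and it is NP-hard to tell a $p$-value close to
$0$ from one close to $1$. With two variables the number of intervals is still polynomial.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification.} 62F03, 62H30, 68Q17, 90C31.\\
\textbf{Keywords.} Selective inference; convex clustering; truncated Gaussian; parametric
optimization; lower bound.

\section{Context and objectives}\label{sec:context}

If clusters are estimated and then compared on a single dataset, the null hypothesis is
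random and classical tests lose their level. The conditional approach to \textbf{selective
inference} restores the level by working with the law of the data given the selection
\cite{FST,Lee}. For Gaussian data, it reduces the test to a geometric question: along a
certain line through the observed dataset, where does the algorithm return the same output?

The answer depends on the algorithm. It is given for several hierarchical linkages in
\cite{GBW}, and for $k$-means, conditionally on the intermediate assignments, in \cite{CW}.
Later work treats single features \cite{CG}, dependent observations \cite{GDCN}, unknown
covariance \cite{CG2} and spectral clustering \cite{Nak}. For convex clustering
\cite{Hocking,Lindsten,Pelckmans}, Bachoc, Maugis-Rabusseau and Neuvial \cite{BMN} handle
the $\ell_1$ penalty. That problem separates over the variables, and fixing the clustering
and the order of each variable gives a polyhedron. The $\ell_1$ penalty is also within the
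scope of methods for the generalized Lasso \cite{Hyun,LeDuy}. None of these arguments covers
the Euclidean penalty, which is neither separable nor piecewise linear. In
\cite[Section~4.4]{BMN}, it is posed as an open problem whether the datasets giving a
prescribed clustering under an $\ell_q$ penalty can be described by polyhedral or other
tractable sets. We solve this problem for $q\in[1,\infty]$, in the sense that the test
requires, namely for the sections of these sets by lines.

The setting is that of \cite{BMN}. We observe a matrix $Y\in\R^{n\times p}$ with rows
$Y_1,\dots,Y_n$, and $\vect(Y)\sim\cN(\beta,\Gamma)$, where $\beta$ is unknown and $\Gamma$
is known and invertible. For fixed $\lambda>0$ and $q\in[1,\infty]$, let $\widehat B(Y)$ be
the unique minimizer over $B\in\R^{n\times p}$ of
\begin{equation}\label{eq:problem}
\frac12\|B-Y\|_F^2+\lambda\sum_{i<j}\|B_i-B_j\|_q .
\end{equation}
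The clustering $\cC(Y)$ is the partition of $[n]=\{1,\dots,n\}$ in which $i$ and $j$ are
together if and only if $\widehat B_i=\widehat B_j$. The hypothesis is $\kappa^\top\beta=0$,
where $\kappa\neq0$ is a function of $\cC(Y)$. For an observed matrix $y$, define
$V,Z\in\R^{n\times p}$ by
\begin{equation}\label{eq:line}
\vect(V)=\frac{\Gamma\kappa}{\kappa^\top\Gamma\kappa},\qquad
Z=y-\big(\kappa^\top\vect(y)\big)V .
\end{equation}
With $W\sim\cN(0,\kappa^\top\Gamma\kappa)$, the \emph{truncation set} and the $p$-value are
\begin{equation}\label{eq:pval}
\cT(y)=\{t\in\R:\ \cC(Z+tV)=\cC(y)\},\qquad
\pval(y)=\PP\big(|W|\ge|\kappa^\top\vect(y)|\ \big|\ W\in\cT(y)\big).
\end{equation}

\begin{example}[two clusters, one variable]\label{ex:contrast}
The basic contrast of \cite{BMN} compares two clusters $\cC_1,\cC_2$ along one variable, say
the first:
\[
\kappa^\top\vect(Y)=\frac1{|\cC_1|}\sum_{i\in\cC_1}Y_{i1}-\frac1{|\cC_2|}\sum_{i\in\cC_2}Y_{i1}.
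\]
When $\Gamma$ is the identity, moving along the line \eqref{eq:line} translates these two
clusters in opposite directions along the first axis and leaves all other observations in place.
\end{example}

Our objective is to find how complicated $\cT(y)$ can be. The results on its largest
possible number of connected components are as follows.
\begin{center}
\begin{tabular}{l|l|l}
Penalty and dimension & Number of components & Reference\\ \hline
$1<q<\infty$, any $p$ & $O_q(n^5)$, uniformly in $p$ & Corollary~\ref{cor:truncation}\\
$q=1$, any $p$;\quad or $q=\infty$, $p\le2$ & $O(p\,n^5)$ & Corollary~\ref{cor:separable}\\
$q=\infty$, $p\ge3$ & at least $2^{cn}$ for infinitely many $n$ & Theorem~\ref{thm:exponential}
\end{tabular}
\end{center}
Here $c>0$ is an absolute constant. The upper bounds hold for all $\Gamma$ and $\kappa$. The
lower bound holds for Example~\ref{ex:contrast} with identity covariance, and in the same
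setting the $p$-value is NP-hard to approximate (Theorem~\ref{thm:hard}).

Section~\ref{sec:finite} treats finite $q$ and Section~\ref{sec:infinite} treats $q=\infty$.
Each ends with a comparison to earlier results. Section~\ref{sec:discussion} discusses the
scope of the theorems. All proofs are in Appendices~\ref{app:lemmas} to~\ref{app:infinite}.

\section{The case of finite \texorpdfstring{$q$}{q}}\label{sec:finite}

\subsection{Setting and notation}

We write $\|\cdot\|$ for the $\ell_q$ norm and $\|\cdot\|_*$ for its dual norm. For any
$q\in[1,\infty]$, a matrix $B$ minimizes \eqref{eq:problem} if and only if there are vectors
$u_{ij}=-u_{ji}\in\R^p$ with
\begin{equation}\label{eq:kkt}
Y_i=B_i+\lambda\sum_{j}u_{ij},\qquad \|u_{ij}\|_*\le1,\qquad
\ip{u_{ij}}{B_i-B_j}=\|B_i-B_j\|\qquad(i,j\in[n]).
\end{equation}
We then call $(B,u)$ an \emph{optimal pair}.

Unless stated otherwise, $1<q<\infty$ in this section. We use two properties of the norm.
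First, it is differentiable away from $0$. Hence, if $B_i\ne B_j$, then $u_{ij}$ is
determined by $B_i-B_j$ and $\|u_{ij}\|_*=1$. Second, the dual norm is uniformly convex
\cite{Clarkson}: there is $\eta=\eta_q\in(0,1]$, not depending on $p$, such that
\begin{equation}\label{eq:uc}
\|u\|_*\le1,\quad\|u'\|_*\le1,\quad\|u+u'\|_*\ge2-\eta
\quad\Longrightarrow\quad\|u-u'\|_*\le\tfrac12 .
\end{equation}
For $q\ge2$ one can take $\eta_q=1/(16(q-1))$. This follows from the inequality
$\|u+u'\|_*^2+(q-1)^{-1}\|u-u'\|_*^2\le2\|u\|_*^2+2\|u'\|_*^2$, see \cite{BCL}.

\begin{definition}\label{def:cohesive}
For a non-empty $S\subseteq[n]$, let $\bar Y_S$ be the average of $(Y_i)_{i\in S}$ and let
\[
\Lambda_S(Y)=\min\Big\{\max_{i,j\in S}\|w_{ij}\|_*\ :\ w_{ij}=-w_{ji},\quad
Y_i-\bar Y_S=\sum_{j\in S}w_{ij}\ \text{ for all } i\in S\Big\}.
\]
Following \cite{DM}, we say that $S$ is \emph{cohesive} if $\Lambda_S(Y)\le\lambda$.
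\end{definition}

The function $\Lambda_S$ is a seminorm that involves only the rows in $S$. With
$\diam_S(Y)=\max_{i,j\in S}\|Y_i-Y_j\|_*$, the triangle inequality and the choice
$w_{ij}=(Y_i-Y_j)/|S|$ give
\begin{equation}\label{eq:diam}
\frac{\diam_S(Y)}{2|S|}\le\Lambda_S(Y)\le\frac{\diam_S(Y)}{|S|}.
\end{equation}
The next lemma is not new. It goes back to \cite{CGR}, and is stated for $q=2$ in
\cite[Theorem~1]{JVZ}. We include a short proof for completeness.

\begin{lemma}\label{lem:cohesive}
Let $1<q<\infty$. Every cluster is cohesive, and every cohesive set is contained in a
cluster. Thus the clusters are the maximal cohesive sets.
\end{lemma}

For $n=2$, the two observations are fused if and only if $\|Y_1-Y_2\|_*\le2\lambda$. So for
$p\ge2$ the clustering event need not be a finite union of polyhedra. In general,
Lemma~\ref{lem:cohesive} describes it by one condition for each subset of $[n]$. We will show
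that only polynomially many of these conditions matter on a given line, and that they can be listed.

\subsection{Characterization of the nearly cohesive sets}

Fix an optimal pair $(B,u)$. We consider sets whose members are all seen in roughly the same
direction from each outside observation.

\begin{definition}\label{def:closed}
A set $A\subseteq[n]$ is \emph{closed} if $\|u_{ik}-u_{jk}\|_*\le1/2$ for all $i,j\in A$ and
$k\notin A$. The set $[n]$ is closed and so is any intersection of closed sets. We write
$\cl(i,j)$ for the smallest closed set containing $i$ and $j$.
\end{definition}

To compute $\cl(i,j)$, start from $\{i,j\}$ and add an index $k$ violating the condition as
long as there is one. The following result is the key step.

\begin{theorem}\label{thm:local}
Let $1<q<\infty$ and let $(B,u)$ be an optimal pair for $(Y,\lambda)$. Suppose that
\begin{equation}\label{eq:near}
\Lambda_S(Y)\le\lambda\Big(1+\frac{\eta}{|S|^2}\Big)
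\end{equation}
and that $S$ is not contained in a cluster. Then $S=\cl(i,j)$ for some $i\ne j$. In
particular, there are at most $\binom n2$ such sets $S$, whatever the dimension $p$.
\end{theorem}

\begin{example}
The bound is attained. Take $p=1$ and $Y_i=2\lambda(1+\varepsilon)i$ with
$\varepsilon=\eta/n^2$. Then \eqref{eq:kkt} holds with $u_{ij}=\operatorname{sign}(i-j)$ and
$B_i=2\lambda\varepsilon i+\lambda(n+1)$, so all clusters are singletons. Each of the
$\binom n2$ sets of at least two consecutive indices satisfies \eqref{eq:near}, as seen from
$w_{ij}=\lambda(1+\varepsilon)\operatorname{sign}(i-j)$.
\end{example}

\subsection{The clusters along a line}

Let $Z,V\in\R^{n\times p}$ be arbitrary and let $Y(t)=Z+tV$. A cluster may exist only on a
very short interval, so solving \eqref{eq:problem} on a grid of values of $t$ can miss it.
However, it is nearly cohesive at nearby values of $t$, and Theorem~\ref{thm:local} recovers
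it from the optimal pair there. Since the observations can have very different speeds, the
following algorithm uses a separate grid for each pair of observations.

\begin{algorithm}[listing the clusters along a line]\label{alg}\
\begin{enumerate}
\item Group the indices according to the value of $V_i$. For each group, solve
\eqref{eq:problem} for the corresponding rows of $Z$ and put the resulting clusters in a list $\cL$.
\item For each $m\in\{2,4,8,\dots\}$ with $m\le n$, set $\varepsilon=\eta/(16m^2)$. For each
ordered pair $(a,b)$ with $v=\|V_a-V_b\|_*>0$, do the following.
\begin{enumerate}
\item Let $N=\{k:\|V_k-V_a\|_*\le2v\}$ and $H=\{t:\|Y_a(t)-Y_b(t)\|_*\le4m\lambda\}$.
\item Choose a smallest grid such that every point of the interval $H$ is within distance
$\varepsilon\lambda m/(4v)$ of a grid point.
\item At each grid point $t_0$, compute an optimal pair for the rows $(Y_k(t_0))_{k\in N}$
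with parameter $(1-\varepsilon)\lambda$. Its clusters and its sets $\cl(i,j)\subseteq N$,
$i\neq j$, are said to be \emph{proposed by $(a,b)$ at scale $m$}.
\end{enumerate}
\item Add to $\cL$ every set that, for some $m$, is proposed at scale $m$ by at least $m$
ordered pairs.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:line}
Let $1<q<\infty$, $\lambda>0$ and $Z,V\in\R^{n\times p}$. The list $\cL$ contains every
cluster of $\cC(Z+tV)$ for every $t\in\R$, and
\[
|\cL|\le515\,n^5/\eta_q .
\]
Algorithm~\ref{alg} solves $O(n^4/\eta_q)$ problems of the form \eqref{eq:problem}, each with
at most $n$ observations.
\end{theorem}

\subsection{Test procedure and its guarantees}

For $S\subseteq[n]$, the set $I_S=\{t:\Lambda_S(Z+tV)\le\lambda\}$ is a closed interval,
possibly empty or unbounded. Its endpoints are found by minimizing and maximizing $t$ subject
to $\|w_{ij}\|_*\le\lambda$ and to the equations of Definition~\ref{def:cohesive}, which are
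linear in $(t,w)$. These are convex programs, and second-order cone programs when $q=2$.

\begin{corollary}\label{cor:truncation}
Let $1<q<\infty$, let $\cC(y)=\{\cC_1,\dots,\cC_K\}$ and let $Z,V$ be given by
\eqref{eq:line}. Let $\cL'$ consist of the sets of $\cL$ that are contained in no $\cC_k$. Then
\begin{equation}\label{eq:truncation}
\cT(y)=\Big(\bigcap_{k=1}^KI_{\cC_k}\Big)\setminus\bigcup_{S\in\cL'}I_S .
\end{equation}
Hence $\cT(y)$ is a union of at most $1+515n^5/\eta_q$ intervals. It is obtained from the
exact solutions of $O(n^5/\eta_q)$ convex programs with $O(n^2p)$ variables, and polynomially
many further operations on real numbers.
\end{corollary}

The $p$-value \eqref{eq:pval} is then a ratio of two finite sums of Gaussian interval
probabilities. Its validity follows from the usual argument \cite{FST,Lee}.

\begin{proposition}\label{prop:level}
Let $q\in[1,\infty]$ and let $\cC$ be a partition with $\PP(\cC(Y)=\cC)>0$ and
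$\kappa(\cC)^\top\beta=0$. Conditionally on $\cC(Y)=\cC$, the $p$-value $\pval(Y)$ is almost
surely well defined and is uniform on $[0,1]$.
\end{proposition}

The separable cases reduce to Theorem~\ref{thm:line} with $p=1$. We record them only to
complete the classification.

\begin{corollary}\label{cor:separable}
If $q=1$, or if $q=\infty$ and $p\le2$, then $\cT(y)$ is a union of $O(p\,n^5)$ intervals.
\end{corollary}

\noindent\textbf{Relation to existing descriptions of the clusters.}
For $q=2$, Dunlap and Mourrat \cite{DM} characterize a clustering by the cohesion of each
cluster together with the absence of fusion among the weighted centroids. Like
Lemma~\ref{lem:cohesive}, this decides membership for one dataset, but leaves exponentially
many unions of clusters that might fuse somewhere on the line. Nguyen and Mamitsuka \cite{NM}
show that Euclidean clusters lie in disjoint balls. Counting the subsets cut out by balls
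leads to an exponent that grows with $p$. To our knowledge, no bound polynomial in both $n$
and $p$ was known for any $q\in(1,\infty)$. Definition~\ref{def:closed} is an approximate
version of the classical notion of a module of a graph \cite{Gallai}.

\section{The case \texorpdfstring{$q=\infty$}{q = infinity}}\label{sec:infinite}

\subsection{Lower bounds}

For $q=\infty$, Problem \eqref{eq:problem} is a quadratic program, as it is for $q=1$. One
might therefore expect this to be the case closest to \cite{BMN}. It is in fact the only one
in which the truncation set can be exponentially complex.

\begin{theorem}\label{thm:exponential}
Let $q=\infty$, $p\ge3$, $\lambda>0$ and $\Gamma=I_{np}$. There is an absolute constant $C$
with the following property. For every $m\ge1$ there are $n\le Cm$, a partition $\cC^*$ of
$[n]$, two of its classes $\cC_1,\cC_2$, and a non-empty open set of matrices
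$y\in\R^{n\times p}$ on which $\cC(y)=\cC^*$ and the truncation set $\cT(y)$ of
Example~\ref{ex:contrast} has more than $2^m$ connected components.
\end{theorem}

A large number of intervals does not by itself prevent computing the $p$-value by some other
route. The next theorem excludes this, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Let $q=\infty$ and $\Gamma=I_{np}$, and fix $p\ge3$ and $\alpha\in(0,1/2)$. Given a rational
matrix $y$, a rational $\lambda>0$ and two clusters of $\cC(y)$, it is NP-hard to distinguish
between $\pval(y)\le\alpha$ and $\pval(y)\ge1-\alpha$ for the contrast of
Example~\ref{ex:contrast}.
\end{theorem}

\subsection{Simulation of a network by convex clustering}

Both theorems come from one construction. It makes the fusion of two particular observations
report the output of a prescribed computation, whose input is the test statistic. We write
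$x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

\begin{definition}\label{def:network}
A \emph{network} of depth $L\ge1$ and integer parameter $D\ge1$ is a directed multigraph
whose nodes lie in layers $0,\dots,L$. Layer $0$ has a single node, denoted $\inp$, and layer
$L$ has a single node, denoted $\out$. No layer is empty, every arc goes from one layer to the
next, and all in-degrees and out-degrees are at most $D$. Each arc $a$ has a sign
$\tau_a\in\{-1,1\}$ and an integer threshold $c_a\in[-D,D]$. Each node $w\ne\inp$ has an
integer bias $b_w$, and the function
\[
F_w(\xi)=b_w+\sum_{a:v\to w}\tau_a(\xi_v-c_a)_+
\]
is required to satisfy $|F_w(\xi)|\le D$ for all real vectors $\xi$.
A \emph{run} of the network is a family of continuous functions $\xi_v:[-D,D]\to\R$ such that,
for all $\theta\in[-D,D]$,
\[
|\xi_{\inp}(\theta)-\theta|\le\tfrac12,\qquad
|\xi_w(\theta)-F_w(\xi(\theta))|\le\tfrac12\quad(w\ne\inp).
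\]
\end{definition}

\begin{proposition}\label{prop:simulation}
Let $q=\infty$, $p\ge3$, $\lambda=1$ and $\Gamma=I_{np}$. Consider a network with $N$ nodes
and arcs in total, and let $M=128D^4$ and $\gamma=1/(3M)$. In time polynomial in $N$, $D$ and
$p$, one can construct a rational matrix $Z\in\R^{n\times p}$ with $n\le(N+3)M$, a rational
$\delta>0$, and a partition $\cC^*$ with two distinguished classes $\cC_1,\cC_2$ of size $M$,
with the following properties. Let $\kappa$ be the contrast of Example~\ref{ex:contrast} and
let $V$ be as in \eqref{eq:line}. Then $\kappa^\top\vect(Z)=0$, and there is a run $\xi$ such
that $\xi_{\out}$ is $2\gamma^{-L}$-Lipschitz and, for $|\theta|\le D$:
\begin{enumerate}
\item[(i)] $\cC(Z+2\delta\theta V)=\cC^*$ if and only if $\xi_{\out}(\theta)\ge1/2$;
\item[(ii)] if $\xi_{\out}(\theta)\ne1/2$, the indicator of $\{Y:\cC(Y)=\cC^*\}$ is constant
in a neighbourhood of $Z+2\delta\theta V$.
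\end{enumerate}
\end{proposition}

The difficulty is that \eqref{eq:problem} couples all pairs with equal weights, so the network
must be encoded in the data alone. We use the fact that the $\ell_\infty$ norm is locally
linear unless two coordinates tie for the maximum. A pair without a tie exerts a constant
force, which can be cancelled by shifting the data. A pair with a tie acts as a linear
constraint. Each node becomes a cluster of $M$ observations, and each arc becomes one
observation tied to its two endpoints. The ratio of masses makes the signal travel forward,
with little feedback. The coordinate carrying the signal changes cyclically from layer to
layer, which is how three variables suffice.

\medskip
\noindent\textbf{Relation to existing lower bounds.}
Exponentially long regularization paths are known for support vector machines \cite{GJM} and
for the Lasso \cite{MY}. Long paths have also been used to encode NP-hard problems, for
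instance in \cite{DS,Sharma}. Those constructions choose a design matrix or a graph. Here the
design is the identity, the graph is complete and unweighted, and only two clusters move,
along one axis. The oscillations in our proofs come from iterating a folding map, a standard
device for piecewise linear networks \cite{Telgarsky}.

\section{Discussion}\label{sec:discussion}

\subsection{Overview of the contributions}

Exact conditional inference after convex clustering does not need separability or polyhedra.
For $1<q<\infty$, one optimal pair determines all the sets that are about to fuse, and this
gives the truncation set in any dimension. In particular, the Euclidean case singled out in
\cite{BMN} is covered, without conditioning on orders. As Theorem~\ref{thm:line} holds for
every line, it also applies to the line used in \cite{GBW} to compare two mean vectors. The
extension stops at $q=\infty$ and $p=3$. The bound for $q\ge2$ is $O(qn^5)$, so it degrades
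only linearly as $q$ grows.

\subsection{On the exponent and the model of computation}

We do not claim that the exponent $5$ is optimal. The number of distinct clusters along a line
can be at least $\binom n2$: take $p=1$, trajectories $Y_i(t)$ in general position, and
$\lambda$ small. Corollary~\ref{cor:truncation} counts exact solutions of convex programs, and
makes no claim about bit complexity or about running time in practice. For $q=\infty$,
Problem \eqref{eq:problem} can itself be solved exactly in polynomial time, so the hardness in
Theorem~\ref{thm:hard} comes from the search along the line.

\subsection{On the scope of the results}

The lower bounds are worst-case statements about the $p$-value \eqref{eq:pval}. They do not
exclude fast algorithms for typical data, or valid tests that condition on more than the
clustering. The upper bounds use the uniform weights in \eqref{eq:problem}. Finally, the
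question in \cite{BMN} also allows $q<1$. The problem is then not convex, and we have not treated it.

\appendix

\section{Technical lemmas and their proofs}\label{app:lemmas}

\begin{lemma}\label{lem:key}
Let $(B,u)$ be an optimal pair for $(Y,\lambda)$ and let $S\subseteq[n]$ have $s\ge1$ elements.
Put $P=\sum_{i<j,\ i,j\in S}\|B_i-B_j\|$ and, for $k\notin S$,
$\bar u_k=s^{-1}\sum_{i\in S}u_{ik}$. Then
\[
\sum_{i\in S}\|B_i-\bar B_S\|_2^2+\frac{\lambda P}{s}\sum_{k\notin S}\big(1-\|\bar u_k\|_*\big)
\le\big(\Lambda_S(Y)-\lambda\big)P,
\]
and all the terms on the left are non-negative.
\end{lemma}

\begin{proof}
We evaluate $E=\sum_{i\in S}\ip{Y_i}{B_i-\bar B_S}$ in two ways. With $w$ optimal in
Definition~\ref{def:cohesive},
\[
E=\sum_{i\in S}\ip{Y_i-\bar Y_S}{B_i}=\sum_{i<j,\ i,j\in S}\ip{w_{ij}}{B_i-B_j}\le\Lambda_S(Y)P .
\]
By \eqref{eq:kkt},
\[
E=\sum_{i\in S}\|B_i-\bar B_S\|_2^2+\lambda P+\lambda\sum_{k\notin S}\sum_{i\in S}\ip{u_{ik}}{B_i-\bar B_S}.
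\]
For $k\notin S$ we have $\|\bar u_k\|_*\le1$ and
\[
\sum_{i\in S}\ip{u_{ik}}{B_i-\bar B_S}=\sum_{i\in S}\ip{u_{ik}-\bar u_k}{B_i-B_k}
\ge\big(1-\|\bar u_k\|_*\big)\sum_{i\in S}\|B_i-B_k\| .
\]
The last sum is at least $P/s$ by the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:signs}
Prescribe a weak sign ($\ge0$ or $\le0$) for each of the six linear forms $x_i\pm x_j$, $i<j$,
on $\R^3$, and let $\Omega$ be the resulting cone. There is a signed basis vector $u$ such
that $\ip ux=\|x\|_\infty$ for all $x\in\Omega$.
\end{lemma}

\begin{proof}
Take $x^0$ in the relative interior of $\Omega$, and choose $i$ and $\sigma=\pm1$ with
$\sigma x^0_i=\|x^0\|_\infty$. For $j\ne i$, each form $\sigma x_i\pm x_j$ is non-negative at
$x^0$ and has a constant weak sign on $\Omega$. If it is non-positive on $\Omega$, it attains
its maximum $0$ at a relative interior point, so it vanishes on $\Omega$. In all cases
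$\sigma x_i\ge|x_j|$ on $\Omega$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $q=\infty$ and let $(B,u)$ be an optimal pair for $Y$ with $\|u_{ij}\|_1<1$. Then
$\widehat B_i(Y')=\widehat B_j(Y')$ for all $Y'$ in a neighbourhood of $Y$.
\end{lemma}

\begin{proof}
By \eqref{eq:kkt}, $B_i=B_j$. Let $(B',u')$ be optimal for $Y'$. Then
\[
\ip{Y'-Y}{B'-B}=\|B'-B\|_F^2+\lambda\sum_{k<l}\ip{u'_{kl}-u_{kl}}{(B'_k-B'_l)-(B_k-B_l)}.
\]
Each term of the sum is non-negative, and the term of $\{i,j\}$ is at least
$(1-\|u_{ij}\|_1)\|B'_i-B'_j\|_\infty$. Hence $\|B'-B\|_F\le\|Y'-Y\|_F$ and
$\|B_i'-B_j'\|_\infty=O(\|Y'-Y\|_F^2)$. The proximal map of a convex polyhedral function is
continuous and piecewise affine, with finitely many polyhedral pieces
\cite[Proposition~12.30]{RW}. So near $Y$, the vector $B'_i-B'_j$ is a positively homogeneous
function of degree one of $Y'-Y$. The quadratic bound forces it to vanish.
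\end{proof}

\section{Proofs for Section~\ref{sec:finite}}\label{app:finite}

\begin{proof}[Proof of Lemma~\ref{lem:cohesive}]
If $\Lambda_S(Y)\le\lambda$, Lemma~\ref{lem:key} shows that $B$ is constant on $S$. Conversely,
let $S$ be a cluster. For $k\notin S$, the vector $u_{ik}$ is the same for all $i\in S$, by
differentiability of the norm. Subtracting from \eqref{eq:kkt} its average over $S$ gives
$Y_i-\bar Y_S=\lambda\sum_{j\in S}u_{ij}$, so $\Lambda_S(Y)\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\textbf{The set $S$ is closed.} Let $s=|S|$. Since $B$ is not constant on $S$, we have $P>0$ in
Lemma~\ref{lem:key}. That lemma and \eqref{eq:near} give $1-\|\bar u_k\|_*\le\eta/s$ for each
$k\notin S$, that is, $\|\sum_{i\in S}u_{ik}\|_*\ge s-\eta$. For distinct $i,j\in S$, the other
$s-2$ terms of this sum have norm at most $1$, so $\|u_{ik}+u_{jk}\|_*\ge2-\eta$. By
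\eqref{eq:uc}, $\|u_{ik}-u_{jk}\|_*\le1/2$.

\textbf{The set $S$ is generated by a pair.} Clusters are closed, by the proof of
Lemma~\ref{lem:cohesive}. Among the pairs $i,j\in S$ with $B_i\ne B_j$, choose one that
maximizes $|\cl(i,j)|$. Since $S$ is closed, $\cl(i,j)\subseteq S$. Suppose that there is
$k\in S\setminus\cl(i,j)$.

We claim that $j\notin\cl(i,k)$. If $B_k=B_i$, this holds because $\cl(i,k)$ lies in the
cluster of $i$. If $B_k\ne B_i$ and $j\in\cl(i,k)$, then $\cl(i,k)$ strictly contains
$\cl(i,j)$, against the choice of the pair. By symmetry, $i\notin\cl(j,k)$. Each of the three
indices is thus outside a closed set containing the other two. By antisymmetry,
\[
2u_{ij}=(u_{ij}-u_{kj})+(u_{ik}-u_{jk})+(u_{ki}-u_{ji}).
\]
The left side has dual norm $2$ and the right side has dual norm at most $3/2$. This
contradiction shows that $S=\cl(i,j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
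\textbf{Size of the list.} Step 1 contributes at most $n$ sets. In Step 2, the interval $H$ has
length at most $8m\lambda/v$, so its grid has at most $16/\varepsilon+1\le257m^2/\eta$ points.
Each grid point proposes at most $n+\binom n2\le n^2$ sets, and there are at most $n^2$ ordered
pairs. So at most $257mn^4/\eta$ sets are proposed at scale $m$ by $m$ or more pairs. The scales
sum to at most $2n$, which gives $|\cL|\le n+514n^5/\eta$. The number of problems solved is at
most $n+\sum_m257m^2n^2/\eta=O(n^4/\eta)$.

\textbf{Every cluster is listed.} Let $S$ be a cluster of $Y(t)$ and let $s=|S|$. Suppose first
that $V$ is constant on $S$. Every subset $T$ of the group of Step 1 containing $S$ satisfies
$\Lambda_T(Y(t))=\Lambda_T(Z)$. So $S$ is a maximal cohesive subset of this group for $Z$, and
Step 1 lists it by Lemma~\ref{lem:cohesive}.

Otherwise $d=\diam_S(V)>0$. Let $m$ be the power of two with $m\le s<2m$. For each $a\in S$,
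the triangle inequality provides $b\in S$ with $v=\|V_a-V_b\|_*\ge d/2$. This gives at least $m$
ordered pairs, and it suffices to show that each of them proposes $S$ at scale $m$.

Fix such a pair. Then $S\subseteq N$, since $d\le2v$. Also $t\in H$, since
$\diam_S(Y(t))\le2s\lambda$ by \eqref{eq:diam}. Let $t_0$ be a grid point closest to $t$. For
every $T$ with $S\subseteq T\subseteq N$, \eqref{eq:diam} gives $\Lambda_T(V)\le4v/m$, and hence
\begin{equation}\label{eq:move}
|\Lambda_T(Y(t))-\Lambda_T(Y(t_0))|\le|t-t_0|\,\Lambda_T(V)\le\varepsilon\lambda .
\end{equation}
Consider the problem solved at $t_0$, with rows $N$ and parameter
$\lambda'=(1-\varepsilon)\lambda$. If $S$ is contained in one of its clusters $T$, then
$\Lambda_T(Y(t))\le\lambda'+\varepsilon\lambda=\lambda$ by \eqref{eq:move}. As $S$ is a maximal
cohesive set for $Y(t)$, we get $S=T$, and $S$ is proposed. If not, \eqref{eq:move} gives
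\[
\Lambda_S(Y(t_0))\le(1+\varepsilon)\lambda\le(1+4\varepsilon)\lambda'\le(1+\eta/s^2)\lambda' .
\]
By Theorem~\ref{thm:local} applied to this problem, $S$ is one of its sets $\cl(i,j)$, and is
again proposed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:truncation}]
If $t\in\cT(y)$, then by Lemma~\ref{lem:cohesive} every $\cC_k$ is cohesive at $t$ and no set
of $\cL'$ is. Conversely, let $t$ belong to the right side of \eqref{eq:truncation}. Each
$\cC_k$ is cohesive at $t$, so it is contained in a cluster of $Y(t)$. Each cluster of $Y(t)$ is
cohesive and belongs to $\cL$. It is therefore not in $\cL'$, so it is contained in some $\cC_k$.
The two partitions thus coincide. Removing an interval from a union of intervals increases the
number of components by at most one, which gives the count. Each $I_S$ and each interval $H$ of
Algorithm~\ref{alg} requires two convex programs.
\end{proof}

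\begin{proof}[Proof of Proposition~\ref{prop:level}]
Fix $\kappa=\kappa(\cC)$ and the corresponding $V$. The statistic $T=\kappa^\top\vect(Y)$ has
law $\cN(0,\kappa^\top\Gamma\kappa)$ and is uncorrelated with, hence independent of, $Z=Y-TV$.
The event $\cC(Y)=\cC$ is the event that $T$ lies in $\{t:\cC(Z+tV)=\cC\}$. By Fubini's theorem,
this set has positive Lebesgue measure almost surely on the event. Given $Z$ and the event, $T$
is Gaussian truncated to this set, and $\pval(Y)$ is the survival function of $|T|$ evaluated at
$|T|$. As $|T|$ has no atom, $\pval(Y)$ is conditionally uniform. Integrating over $Z$ concludes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separable}]
For $p=1$ all $\ell_q$ norms coincide, so Theorem~\ref{thm:line} applies with $q=2$. The clusters
at $t$ are the maximal sets $S\in\cL$ with $t\in I_S$. The clustering is therefore constant
between consecutive endpoints of the intervals $I_S$, $S\in\cL$, of which there are $O(n^5)$. For
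$q=1$, Problem \eqref{eq:problem} separates over the columns, and $\cC(Y)$ is the common
refinement of the $p$ column clusterings. For $q=\infty$ and $p=2$, the identity
$\|x\|_\infty=(|x_1+x_2|+|x_1-x_2|)/2$ reduces the problem to $q=1$ by an orthogonal change of
coordinates.
\end{proof}

\section{Proofs for Section~\ref{sec:infinite}}\label{app:infinite}

\begin{proof}[Proof of Proposition~\ref{prop:simulation}]
We work in $\R^3$. For $p>3$, append zero coordinates to all vectors; this preserves
\eqref{eq:kkt}, and Step 6 applies in any dimension. Let $e_0,e_1,e_2$ be the standard basis,
with indices read modulo $3$, where $e_0$ corresponds to the tested variable. For a layer $\ell$
and an arc $a$ leaving that layer, define
\[
f_\ell=e_\ell-e_{\ell+2},\qquad g_a=\tau_ae_{\ell+1}-e_{\ell+2},\qquad
d_a=e_\ell+\tau_ae_{\ell+1}+e_{\ell+2}.
\]
These vectors satisfy
\begin{equation}\label{eq:products}
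\|f_\ell\|_2^2=\|g_a\|_2^2=2,\qquad\ip{f_\ell}{g_a}=1,\qquad\ip{f_{\ell+1}}{g_a}=\tau_a,\qquad
\ip{d_a}{f_\ell}=\ip{d_a}{g_a}=0 .
\end{equation}
If $a$ is the $j$-th arc leaving its tail, put $c'_a=c_a+j/(4D^2)$. Then $|c'_a-c_a|\le1/(4D)$,
and two arcs with the same tail satisfy $|c'_a-c'_{a'}|\ge1/(4D^2)$. Throughout,
$|\theta|\le D$, and we set $b_{\inp}=F_{\inp}=\theta$. All biases are at most $D$ in absolute
value, since $F_w=b_w$ when all arguments are very negative.

\medskip\noindent\textbf{Step 1: an auxiliary problem.}
Introduce a vector $x_v\in\R^3$ for each node, a vector $z_a$ for each arc, and two more vectors
$z^+,z^-$, called the \emph{probes}. Their targets are
\[
y_v=\gamma^\ell b_ve_\ell\quad(v\text{ in layer }\ell),\qquad
y_a=\gamma^\ell c'_ae_\ell\quad(a\text{ leaving layer }\ell),\qquad
y^\pm=\pm\tfrac14\gamma^Lf_L .
\]
Minimize
\[
\frac M2\sum_v\|x_v-y_v\|_2^2+\frac12\sum_a\|z_a-y_a\|_2^2+\frac12\sum_\pm\|z^\pm-y^\pm\|_2^2
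\]
subject to $\ip{f_L}{z^\pm-x_{\out}}\ge0$ and, for every arc $a:v\to w$ leaving layer $\ell$,
\begin{equation}\label{eq:constraints}
\ip{f_\ell}{z_a-x_v}\ge0,\qquad\ip{g_a}{z_a-x_w}=0 .
\end{equation}
The solution is a projection onto a polyhedral cone in a weighted Euclidean norm. Only
$y_{\inp}$ depends on $\theta$, and all nodes have the same weight, so each $x_v$ is
$1$-Lipschitz in $\theta$. For $v$ in layer $\ell$, define
\[
X_v=\gamma^{-\ell}x_v,\qquad\xi_v=\ip{f_\ell}{X_v}.
\]
The functions $\xi_v$ are continuous and $\xi_{\out}$ is $2\gamma^{-L}$-Lipschitz.

There are multipliers $\mu_a,\mu^\pm\ge0$, which vanish when the corresponding inequality is
strict, and $\nu_a\in\R$, such that
\begin{equation}\label{eq:auxkkt}
\begin{gathered}
z_a=y_a+\mu_af_\ell+\nu_ag_a,\qquad z^\pm=y^\pm+\mu^\pm f_L,\\
M(x_v-y_v)=-\sum_{a\text{ entering }v}\nu_ag_a-\Big(\sum_{a\text{ leaving }v}\mu_a\Big)f_\ell .
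\end{gathered}
\end{equation}
Here $\ell$ is the layer of the tail of $a$ in the first line and the layer of $v$ in the second.
For $v=\out$, the sum in parentheses is replaced by $\mu^++\mu^-$.

For $a:v\to w$ leaving layer $\ell$, put
\[
H_a=\xi_v-c'_a-\tfrac\gamma2\ip{g_a}{X_w}.
\]
By \eqref{eq:products}, the equality in \eqref{eq:constraints} gives
$\nu_a=(\ip{g_a}{x_w}-\mu_a)/2$. It follows that
$\ip{f_\ell}{z_a-x_v}=\frac32\mu_a-\gamma^\ell H_a$, and complementarity yields
\begin{equation}\label{eq:slack}
\mu_a=\tfrac23\gamma^\ell(H_a)_+,\qquad\ip{f_\ell}{z_a-x_v}=\gamma^\ell(H_a)_- .
\end{equation}
In the same way,
\begin{equation}\label{eq:probes}
\mu^\pm=\tfrac12\gamma^L\big(\xi_{\out}\mp\tfrac12\big)_+,\qquad
z^\pm=\tfrac12\gamma^L\max\big(\xi_{\out},\pm\tfrac12\big)f_L .
\end{equation}
So $z^+-z^-$ is a non-negative multiple of $f_L$, and it vanishes if and only if
$\xi_{\out}\ge1/2$. Substituting in \eqref{eq:auxkkt} and using $1/M=3\gamma$, we get for $w$ in
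layer $\ell$
\begin{equation}\label{eq:fixed}
X_w=b_we_\ell+\sum_{a\text{ entering }w}\Big((H_a)_+-\tfrac{3\gamma}2\ip{g_a}{X_w}\Big)g_a-\gamma R_wf_\ell,
\end{equation}
where $R_w=2\sum_{a\text{ leaving }w}(H_a)_+$ for $w\ne\out$ and
$R_{\out}=\frac32\sum_\pm(\xi_{\out}\mp\frac12)_+$.

\medskip\noindent\textbf{Step 2: $\xi$ is a run.}
Fix $\theta$. Let $G=\max_{a:v\to w}|\ip{g_a}{X_w}|$ (zero if there is no arc) and
$\Theta=\max_v|\xi_v|+D+\gamma G$. Then $|H_a|\le2\Theta$ and $0\le R_w\le4D\Theta$. Taking the
inner product of \eqref{eq:fixed} with $g_a$, for an arc $a$ entering $w$, gives
\[
G\le D+2D\big(2\Theta+\tfrac32\gamma G\big)+4\gamma D\Theta\le12D\Theta .
\]
Take instead the inner product with $f_\ell$. By \eqref{eq:products}, and since replacing $c'_a$
by $c_a$ costs at most $1/4$ in total,
\begin{equation}\label{eq:error}
|\xi_w-F_w(\xi)|\le\tfrac14+2D\gamma G+8\gamma D\Theta\le\tfrac14+32D^2\gamma\Theta .
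\end{equation}
This includes $w=\inp$. As $|F_w|\le D$, we obtain $\Theta\le2D+\frac14+44D^2\gamma\Theta$. Now
$\gamma=1/(384D^4)$, so $44D^2\gamma\le1/4$ and $\Theta\le3D$. The right side of
\eqref{eq:error} is then at most $1/2$, which shows that $\xi$ is a run.

We record two consequences. First, all the vectors and multipliers in \eqref{eq:auxkkt} are
$O(D^2)$, with an absolute constant. Second, $\gamma G\le36D^2\gamma<1/(4D^2)$. So if $a$ and
$a'$ have the same tail, in layer $\ell$, then $H_a-H_{a'}$ has the sign of $c'_{a'}-c'_a$ for
every $\theta$. By \eqref{eq:slack},
\begin{equation}\label{eq:order}
(c'_a-c'_{a'})\,\ip{f_\ell}{z_a-z_{a'}}\ge0\qquad\text{for all }\theta\in[-D,D].
\end{equation}

\medskip\noindent\textbf{Step 3: placing the network in $\R^3$.}
Let $O_0=0$ and $O_{\ell+1}=O_\ell+2e_\ell+e_{\ell+2}$. Our parameters are a point $P_v$ for each
node, a number $r_a$ for each arc, and two numbers $r,r'$. They are chosen within $1/20$, in each
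coordinate, of $O_\ell$ (for $v$ in layer $\ell$), $2$, $2$ and $0$ respectively. For $a:v\to w$
leaving layer $\ell$, put
\[
Q_a=P_v+r_ad_a+\tau_a\ip{g_a}{P_w-P_v}e_{\ell+1},\qquad
Q_*=P_{\out}+r(e_L+e_{L+2})+r'e_{L+1}.
\]
We call the points $P_v$, $Q_a$ and $Q_*$ the \emph{sites}. By \eqref{eq:products},
\begin{equation}\label{eq:ties}
\ip{f_\ell}{Q_a-P_v}=0,\qquad\ip{g_a}{Q_a-P_w}=0,\qquad\ip{f_L}{Q_*-P_{\out}}=0 .
\end{equation}
The three kinds of pairs in \eqref{eq:ties} are called \emph{linked}. In the basis
$(e_\ell,e_{\ell+1},e_{\ell+2})$, the vector $Q_a-P_v$ is within $1/4$ of $(2,\tau_a,2)$ in each
coordinate, and $Q_a-P_w$ is within $1/4$ of $(0,\tau_a,1)$. In the basis
$(e_L,e_{L+1},e_{L+2})$, the vector $Q_*-P_{\out}$ is within $1/4$ of $(2,0,2)$. So for each linked
pair, the two tied coordinates realize the $\ell_\infty$ norm, and they exceed the third in
absolute value by at least $1/2$.

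We now list all the other ties that the construction forces. Let $\phi$ be one of the six vectors
$e_i\pm e_j$, considered up to sign. The inner product of $\phi$ with the difference of two sites
is a linear form in the parameters, and we determine when this form is identically zero.

If one of the sites is $Q_a$, the coefficient of $r_a$ must vanish. So $\phi$ is $f_\ell$, $g_a$
or $f_\ell-g_a$, and $\ip\phi{Q_a}$ equals respectively
\[
\ip{f_\ell}{P_v},\qquad\ip{g_a}{P_w},\qquad\ip{f_\ell}{P_v}-\ip{g_a}{P_w}.
\]
If one of the sites is $Q_*$, the coefficients of $r$ and $r'$ must vanish, so $\phi=f_L$ and
$\ip\phi{Q_*}=\ip{f_L}{P_{\out}}$. The points $P_v$ are independent parameters. Moreover, for an
arc $a'$ entering layer $\ell$, the vector $g_{a'}=\tau_{a'}e_\ell-e_{\ell+1}$ is not proportional
to $f_\ell$. Hence, apart from \eqref{eq:ties}, the form vanishes identically only for two sites
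$Q_a,Q_{a'}$ in one of these cases:
\begin{enumerate}
\item[(a)] $a$ and $a'$ have the same tail, and $\phi=f_\ell$;
\item[(b)] $a$ and $a'$ have the same head, and $\phi=g_a=g_{a'}$;
\item[(c)] $a$ and $a'$ have the same tail and the same head, $g_a=g_{a'}$, and $\phi=f_\ell-g_a$.
\end{enumerate}
Choose rational parameters at which none of the remaining forms vanishes. If there are $N'=O(N^2)$
such forms, we can fix the parameters one at a time, each among $N'+1$ equally spaced values,
because a form excludes at most one value of the last parameter on which it depends. This takes
polynomial time. The sites are then distinct, since at most three of the six forms vanish for any pair.

\medskip\noindent\textbf{Step 4: the candidate solution and its subgradients.}
Create $M$ observations for each node, one for each arc and one for each probe. For a small
rational $\delta>0$, give them the candidate centroids
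\[
B_i(\theta)=P_v+\delta x_v,\qquad B_i(\theta)=Q_a+\delta z_a,\qquad B_i(\theta)=Q_*+\delta z^\pm,
\]
respectively. We choose $\delta$ so that, for all $|\theta|\le D$, these displacements keep the
strict signs of the non-zero forms of Step 3, each displacement has $\ell_\infty$ norm below $1/10$,
and $\delta|\mu_a|,\delta|\nu_a|,\delta|\mu^\pm|<1/2$. By the bounds of Step 2, such a $\delta$ can
be computed in polynomial time.

We define $u_{ij}(\theta)$ for one orientation of each pair, and extend it by antisymmetry.
\begin{itemize}
\item For two observations of the same node, $u_{ij}=0$.
\item For $i$ the probe $+$ and $j$ the probe $-$, $u_{ij}=f_L/2$.
\item For $i$ the observation of $a:v\to w$ and $j$ an observation of $v$,
$u_{ij}=e_\ell-(\delta\mu_a/M)f_\ell$.
\item For the same $i$ and $j$ an observation of $w$,
$u_{ij}=\frac12(\tau_ae_{\ell+1}+e_{\ell+2})-(\delta\nu_a/M)g_a$.
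\item For $i$ the probe $\pm$ and $j$ an observation of $\out$, $u_{ij}=e_L-(\delta\mu^\pm/M)f_L$.
\end{itemize}
Each of these vectors satisfies the last two conditions of \eqref{eq:kkt}. For the two probes this
follows from \eqref{eq:probes}. In the last three cases, $u_{ij}$ is a convex combination of signed
basis vectors that realize $\|B_i-B_j\|_\infty$, by \eqref{eq:ties}, the constraints of Step 1 and
complementarity.

All the remaining pairs are at distinct sites that are not linked. For such a pair, each of the six
quantities $\ip\phi{B_i(\theta)-B_j(\theta)}$ has a known weak sign that does not depend on $\theta$.
For the non-zero forms of Step 3, this is due to the choice of $\delta$. In case (a) it is
\eqref{eq:order}. In case (b) the quantity is zero by \eqref{eq:constraints}. Case (c) follows from
(a) and (b). Lemma~\ref{lem:signs} then provides a valid $u_{ij}$ that does not depend on $\theta$.

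Finally, add $M$ \emph{reference} observations with $B_i(\theta)=(\rho_0-\delta\theta)e_0+\rho_1e_1$.
Put $u_{ij}=0$ between two of them, and $u_{ij}=e_1$ when only $i$ is a reference observation. For
any $\rho_0$, this is valid once $\rho_1$ is large enough.

\medskip\noindent\textbf{Step 5: the data, and proof of (i).}
Define $Y_i(\theta)=B_i(\theta)+\sum_ju_{ij}(\theta)$. By \eqref{eq:kkt}, $B(\theta)$ is the solution
of \eqref{eq:problem} for $Y(\theta)$. Let $u^0_{ij}$ be $u_{ij}(\theta)$ with the multipliers set to
zero, and let $U_i=\sum_ju^0_{ij}$. These vectors are explicit and do not depend on $\theta$. By
\eqref{eq:auxkkt} the multipliers cancel, and $Y_i(\theta)$ equals
\[
P_v+\delta y_v+U_i,\qquad Q_a+\delta y_a+U_i,\qquad Q_*+\delta y^\pm+U_i,\qquad
(\rho_0-\delta\theta)e_0+\rho_1e_1+U_i
\]
for node, arc, probe and reference observations respectively.

Let $\cC_1$ consist of the observations of $\inp$, let $\cC_2$ consist of the reference observations,
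and let $Z=Y(0)$. The rows of $V$ are $e_0/2$ on $\cC_1$, $-e_0/2$ on $\cC_2$ and $0$ elsewhere. As
$y_{\inp}=\theta e_0$, we have $Y(\theta)=Z+2\delta\theta V$. The vectors $U_i$ do not depend on
$\rho_0$ or $\rho_1$. So we can first choose $\rho_0$ to make $\kappa^\top\vect(Z)=0$, and then choose
$\rho_1$ large. The matrix $Z$ is rational and is computed in polynomial time, and $n\le(N+3)M$.

Let $\cC^*$ have one class for each node, one singleton for each arc, the class $\cC_2$, and the class
of the two probes. Observations in different classes have different centroids. Observations in the
same class have equal centroids, except possibly for the probes. Thus (i) follows from \eqref{eq:probes}.

\medskip\noindent\textbf{Step 6: proof of (ii).}
Since $\widehat B$ is continuous, distinct centroids remain distinct under small perturbations of the
data. This settles the case $\xi_{\out}(\theta)<1/2$. If $\xi_{\out}(\theta)>1/2$, then $\mu^+$ and
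$\mu^-$ are both positive. For a small $\varepsilon>0$, replace them in Step 4 by $\mu^+-\varepsilon$
and $\mu^-+\varepsilon$, and replace the vector $f_L/2$ between the probes by
$(\frac12-\delta\varepsilon)f_L$. All the sums $\sum_ju_{ij}$ are unchanged, so we still have an
optimal pair. It satisfies $\|u_{ij}\|_1<1$ within every class of $\cC^*$, and Lemma~\ref{lem:stable}
concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponential}]
Multiplying $Y$ and $\lambda$ by the same positive number does not change the clustering, so we take
$\lambda=1$. Consider the folding map
\[
\varphi(x)=3-6(x+2)_++6(x+1)_++6(x-1)_+-6(x-2)_+ ,
\]
which equals $-3$ for $|x|\le1$ and $3$ for $|x|\ge2$. Take the network with one node $k$ in each
layer $k=0,\dots,m+1$, and with $F_{k+1}(\xi)=\varphi(\xi_k)$. The coefficients $\pm6$ are realized
by parallel arcs, so $D=24$ is admissible. Proposition~\ref{prop:simulation} gives $n=O(m)$ and a run $\xi$.

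We claim that for each $k$ there are $2^k+1$ increasing points of $[-3,3]$ at which $\xi_k$
alternates between $(-\infty,-2]$ and $[2,\infty)$. For $k=0$, take $-3$ and $3$. Given such points
for $k$, insert a zero of $\xi_k$ between any two consecutive ones. Then $\xi_{k+1}\ge5/2$ at the old
points and $\xi_{k+1}\le-5/2$ at the new ones, which proves the claim.

For the output node $m+1$, this yields $2^m+1$ points $\theta$ with $\xi_{\out}(\theta)\ge2$, any two
of which are separated by a point with $\xi_{\out}(\theta)\le-2$. By (i) and (ii), the corresponding
matrices $Z+2\delta\theta V$ lie alternately in the interior of $\{Y:\cC(Y)=\cC^*\}$ and in the interior
of its complement. Let $y^0$ be one of those of the first kind. If $y$ is close enough to $y^0$, then
$\cC(y)=\cC^*$, and the line \eqref{eq:line} through $y$ is the translate by $y-y^0$ of the line through
$y^0$. The finitely many matrices above keep their status under this small translation. So $\cT(y)$ has
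at least $2^m+1$ components.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from 3-SAT. Consider a formula with $m$ variables. Let $r$ be the largest of $m$, the number
of clauses, and a sufficiently large integer depending only on $\alpha$. Put $T=r^3$ and $D=2T$.

\medskip\noindent\textbf{The network.}
Let $\varphi$ be as above, let $\psi(x)=-3+3(x+1)_+-3(x-1)_+$, and let $\chi(x)=x_+-(x-1)_+$. Thus
$\psi(x)=3\operatorname{sign}(x)$ for $|x|\ge1$, and $\chi$ is the projection onto $[0,1]$. Note that
$\chi(-x)=1-(x+1)_++x_+$. The network has the following nodes.
\begin{itemize}
\item Nodes $0=\inp,1,\dots,m$ form a chain with $F_{k+1}=\varphi(\xi_k)$.
\item From each node $k\in[m]$ starts a chain of nodes applying $\psi$, which ends in layer $m+1$. We
write $\zeta_k$ for its last value.
\item For each clause $c$ there is a node in layer $m+2$ with $F_c=-2+4\sum\chi(\pm\zeta_k)$. The sum
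is over the literals of $c$, with the minus sign for negated variables.
\item One node in layer $m+3$ has $F_{\mathrm{and}}=2-4\sum_c\chi(-\xi_c)$.
\item One node in layer $1$ computes $\psi(\xi_{\inp}-T)$. It is followed by a chain applying $\psi$,
which ends in layer $m+3$ with the value $\xi_{\mathrm{flag}}$.
\item The output, in layer $L=m+4$, has $F_{\out}=-2+4\chi(\xi_{\mathrm{and}})+4\chi(\xi_{\mathrm{flag}})$.
\end{itemize}
For $r$ large, this is a network with parameter $D$. Apply Proposition~\ref{prop:simulation}, and let
$A=\{\theta\in\R:\cC(Z+2\delta\theta V)=\cC^*\}$.

In a run, a chain applying $\psi$ sends values $\ge1$ to values $\ge5/2$, and values $\le-1$ to values
$\le-5/2$. For $\theta\in[T+2,2T]$ we therefore have $\xi_{\mathrm{flag}}\ge1$ and $\xi_{\out}\ge3/2$, so
\begin{equation}\label{eq:flag}
[T+2,2T]\subseteq A .
\end{equation}
Likewise, $\xi_{\mathrm{flag}}\le-1$ for $\theta\in[-2T,T-2]$.

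\medskip\noindent\textbf{The instance.}
Let $\lambda=1/(16\delta D^2r^2)$ and $y=\lambda\,(Z+2\delta(T+2)V)$. They are computed in polynomial
time. By scaling and \eqref{eq:flag}, the clustering of $y$ with parameter $\lambda$ is $\cC^*$. The
statistic equals $2\delta\lambda(T+2)$, and $\cT(y)=2\delta\lambda A$. The standard deviation of $W$ is
$\sqrt{2/M}=1/(8D^2)=2\delta\lambda r^2$. Hence
\[
\pval(y)=\PP\big(|W'|\ge T+2\ \big|\ W'\in A\big),\qquad W'\sim\cN(0,r^4).
\]

\medskip\noindent\textbf{If the formula is not satisfiable.}
Fix $\theta\in[-2T,T-2]$, and set variable $k$ to true if and only if $\zeta_k(\theta)>0$. Some clause $c$
is violated. For this clause $F_c=-2$, so $\xi_c\le-3/2$. It follows that $\xi_{\mathrm{and}}\le-3/2$ and
then that $\xi_{\out}\le-3/2$. So $A$ does not meet $[-2T,T-2]$. With \eqref{eq:flag}, this gives
\[
1-\pval(y)\le\frac{\PP(T-2\le W'\le T+2)}{\PP(T+2\le W'\le T+2+r)}
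\le\frac4r\exp\Big(\frac{(T+2+r)^2-(T-2)^2}{2r^4}\Big)=O(1/r).
\]

\medskip\noindent\textbf{If the formula is satisfiable.}
Let $\sigma\in\{-1,1\}^m$ encode a satisfying assignment. We construct closed intervals
$[-3,3]=J_0\supseteq J_1\supseteq\dots\supseteq J_m$ such that $\xi_k(J_{k-1})\supseteq[-2,2]$ and
$\sigma_k\xi_k(J_k)=[1,2]$ for $k\in[m]$. The first property holds for $k=1$, as in the previous proof.
Suppose that it holds for $k$. A continuous function whose image covers a closed interval maps some closed
subinterval exactly onto it, and this gives $J_k$. On $J_k$, the function $|\xi_k|$ takes the values $1$
and $2$. So, if $k<m$, the function $\xi_{k+1}$ takes there a value $\le-5/2$ and a value $\ge5/2$, which
is the first property for $k+1$.

Take $\theta^*\in J_m$. At $\theta^*$ we have $\sigma_k\zeta_k\ge1$ for all $k$. Hence $\xi_c\ge3/2$ for
every clause, $\xi_{\mathrm{and}}\ge3/2$, and $\xi_{\out}\ge3/2$. By the Lipschitz bound on $\xi_{\out}$,
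the set $A$ contains the interval of length $\gamma^L$ centred at $\theta^*$. This interval lies in
$[-4,4]$, where the density of $W'$ is at least $1/(3r^2)$ for $r$ large. Since $L\le r+4$ and
$1/\gamma=384(2r^3)^4$,
\[
\pval(y)\le\frac{\PP(|W'|\ge T)}{\PP(W'\in A)}\le6r^2\gamma^{-L}e^{-r^2/2}
=\exp\big(-r^2/2+O(r\log r)\big).
\]

All the implicit constants are absolute. So for $r$ large enough in terms of $\alpha$, we have
$\pval(y)\le\alpha$ if the formula is satisfiable, and $\pval(y)\ge1-\alpha$ if it is not.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BMN} F. Bachoc, C. Maugis-Rabusseau and P. Neuvial. Selective inference after convex
clustering with $\ell_1$ penalization. arXiv:2309.01492, 2023.

\bibitem{BCL} K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness
inequalities for trace norms. \emph{Invent. Math.}, 115:463--482, 1994.

\bibitem{CG} Y. T. Chen and L. L. Gao. Testing for a difference in means of a single feature after
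clustering. arXiv:2311.16375, 2023.

\bibitem{CG2} Y. T. Chen and L. L. Gao. Selective inference for clustering under unknown covariance.
arXiv:2610.17458, 2026.

\bibitem{CW} Y. T. Chen and D. M. Witten. Selective inference for $k$-means clustering.
\emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{CGR} J. Chiquet, P. Gutierrez and G. Rigaill. Fast tree inference with weighted fusion
penalties. \emph{J. Comput. Graph. Statist.}, 26:205--216, 2017.

\bibitem{Clarkson} J. A. Clarkson. Uniformly convex spaces. \emph{Trans. Amer. Math. Soc.},
40:396--414, 1936.

\bibitem{DS} Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In \emph{Proc. SODA}, 2015.

\bibitem{DM} A. Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls.
\emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem{FST} W. Fithian, D. Sun and J. Taylor. Optimal inference after model selection.
arXiv:1410.2597, 2014.

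\bibitem{Gallai} T. Gallai. Transitiv orientierbare Graphen. \emph{Acta Math. Acad. Sci. Hungar.},
18:25--66, 1967.

\bibitem{GBW} L. L. Gao, J. Bien and D. Witten. Selective inference for hierarchical clustering.
\emph{J. Amer. Statist. Assoc.}, 119:332--342, 2024.

\bibitem{GJM} B. G\"artner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of
regularization paths. arXiv:0903.4817, 2009.

\bibitem{GDCN} J. Gonz\'alez-Delgado, M. Deronzier, J. Cort\'es and P. Neuvial. Post-clustering
inference under dependence. arXiv:2310.11822, 2023.

\bibitem{Hocking} T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert. Clusterpath: an algorithm for
clustering using convex fusion penalties. In \emph{Proc. ICML}, 2011.

\bibitem{Hyun} S. Hyun, M. G'Sell and R. J. Tibshirani. Exact post-selection inference for the
generalized lasso path. \emph{Electron. J. Stat.}, 12:1053--1097, 2018.

\bibitem{JVZ} T. Jiang, S. Vavasis and C. W. Zhai. Recovery of a mixture of Gaussians by
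sum-of-norms clustering. arXiv:1902.07137, 2019.

\bibitem{LeDuy} V. N. Le Duy and I. Takeuchi. More powerful conditional selective inference for
generalized lasso by parametric programming. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{Lee} J. D. Lee, D. L. Sun, Y. Sun and J. E. Taylor. Exact post-selection inference, with
application to the lasso. \emph{Ann. Statist.}, 44:907--927, 2016.

\bibitem{Lindsten} F. Lindsten, H. Ohlsson and L. Ljung. Clustering using sum-of-norms
regularization: with application to particle filter output computation. In \emph{IEEE Statistical
Signal Processing Workshop}, 2011.

\bibitem{MY} J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In
\emph{Proc. ICML}, 2012.

\bibitem{Nak} N. Nakamura. Exact selective inference for spectral clustering via piecewise-constant
graph perturbation. arXiv:2611.04995, 2026.

\bibitem{NM} C. H. Nguyen and H. Mamitsuka. On convex clustering solutions. Preprint, 2021.

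\bibitem{Pelckmans} K. Pelckmans, J. De Brabanter, J. Suykens and B. De Moor. Convex clustering
shrinkage. In \emph{PASCAL Workshop on Statistics and Optimization of Clustering}, 2005.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Sharma} D. Sharma. Computational complexity of data-driven configuration for integer
programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

\bibitem{Telgarsky} M. Telgarsky. Benefits of depth in neural networks. In \emph{Proc. COLT}, 2016.

\end{thebibliography}

\end{document}
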